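# The Price of Measurement Noise in Hidden Markov Model Multiarm Bandits: A Square-Root Law for Beam Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much reward a beam scheduler can lose because its sensor is noisy. The setting is the discounted hidden Markov model (HMM) multiarm bandit, with independent finite-state targets, nonnegative rewards, and idle targets frozen. If the sensor misreports the state with probability at most $\delta$, the worst-case fraction of the noiseless optimum that remains attainable is $1-\sqrt\delta+O(\delta)$. For $1/4\le\delta<1/2$, it is exactly $(1-2\delta)^2/(1-\delta)$. The worst case is over all discount factors, transition matrices, and numbers of states and targets. For an arbitrary observation matrix, the fraction is within absolute constant factors of the least squared Hellinger distance between mixtures of disjoint sets of its rows. For $\delta\le1/9$, we give a scheduler that runs no HMM filter and attains the fraction $1-\sqrt\delta-3\delta$, up to any prescribed additive tolerance. The conditional mean and MAP Gittins index rules can be arbitrarily bad for every $\delta>0$.**

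***Index Terms*—Beam scheduling, Gittins index, hidden Markov models, sequential decision procedures, value of information.**

## I. Introduction and Problem Formulation

Suppose that one steerable beam is shared among $P$ targets, each modeled by a finite-state Markov chain. A look at a target earns a reward and returns a noisy report of its state. Krishnamurthy and Evans [1] formulated this as an HMM multiarm bandit. Because the Gittins index of an HMM is expensive to compute, they also proposed two rules based on the indices of the underlying, fully observed chains. This raises the following question: *How much of the fully observed optimum survives the noise, and can the fully observed indices be used to collect it?*

For a general partially observed Markov decision process (POMDP), nothing need survive. If a controller must name a fresh random bit at each step, and one mistake ends all reward, then any positive error rate destroys the value as the discount factor tends to one. We show that bandits obey a bound that depends on the sensor alone.

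We know of no earlier bound of this kind. The structural results of [3] concern monotonicity of the HMM index. The recent bounds of [4] for certainty equivalent policies apply to POMDPs with smooth costs and dynamics, but they accumulate over the horizon. The algorithm of [5] approximates the partially observed optimum in quasipolynomial time under an observability condition. The robust Gittins policy of [6] addresses errors in the model rather than in the measurements. The closest work is on the search for a rare biased coin [7], [8], where the hidden states never change. The random walk test and the static example used below come from that setting. Here the hidden states follow arbitrary Markov dynamics.

### A. HMM Multiarm Bandit Problem

Target $p$ has a transition matrix $A^{(p)}$, an observation matrix $B^{(p)}$ with a finite alphabet, a prior $x_0^{(p)}$, and a reward vector $r^{(p)}\ge0$. The targets are independent. If $u_k=p$ is chosen at time $k$ and its state is $i$, the reward $r^{(p)}(i)$ is earned. The state then moves to $j$ with probability $A^{(p)}_{ij}$, and the report $y$ is received with probability $B^{(p)}_{jy}$. The other targets do not move.

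A policy $\mu$ sees only past reports and actions, and may randomize. For $0<\beta<1$, its normalized reward is

$$J_\mu=(1-\beta)\,\mathbf E\sum_{k\ge0}\beta^k r^{(u_k)}\big(s_k^{(u_k)}\big).$$

Let $J^*=\sup_\mu J_\mu$. Let $\bar J^*$ be the optimum when every $B^{(p)}$ is replaced by the identity. When the initial states are known, $\bar J^*$ is the value of the standard Markov chain bandit. We assume $\bar J^*>0$ and write $r_{\max}$ for the largest reward.

### B. Measures of Sensor Quality

A sensor is *$\delta$-accurate* if its alphabet is the state space and $B_{ii}\ge1-\delta$ for all $i$. For $0<\delta<1/2$, define

$$c^*_\delta=\inf J^*/\bar J^*,$$

where the infimum is over all problems whose sensors are $\delta$-accurate. Clearly $c^*_\delta$ is nonincreasing in $\delta$. Throughout,

$$\theta=1-2\delta,\qquad \rho=\delta/(1-\delta).$$

For any observation matrix $B$ with at least two rows, let $c^*(B)$ be the same infimum over problems in which every target has the sensor $B$. With $'$ denoting transpose, define

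$$H(B)=\min_{\xi_0,\xi_1}\Big[1-\sum_y\sqrt{(B'\xi_0)(y)\,(B'\xi_1)(y)}\Big],\tag{1}$$

where $\xi_0,\xi_1$ are probability vectors with disjoint supports. Splitting a null vector of $B'$ into its positive and negative parts shows that $H(B)=0$ exactly when the rows of $B$ are linearly dependent.

### C. Modeling Assumptions

*1) Bandit Structure:* Freezing the idle targets is the bandit assumption of [1]. We make no claim about restless targets.

*2) Dynamics:* No mixing, ordering, or slowness is assumed.

*3) Costs:* Costs $C\in[C_{\min},C_{\max}]$ are covered by taking $r=C_{\max}-C$. A bound $J^*\ge c\bar J^*$ then implies that noise raises the normalized optimal cost by at most $(1-c)(C_{\max}-C_{\min})$.

### D. Summary of Main Results

1) In Section II, we prove that
$$1-\sqrt\delta-3\delta\le c^*_\delta\le1-\sqrt\delta+\delta,$$
and that $c^*_\delta=(1-2\delta)^2/(1-\delta)$ for $1/4\le\delta<1/2$ (Theorem 1). We also prove that $H(B)/2\le c^*(B)\le14H(B)$ (Theorem 2).

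2) In Section III, we show that the conditional mean (CM) and maximum *a posteriori* (MAP) rules of [1] have no such guarantee. For $\delta\le1/9$, we replace them with a scheduler based on integer counters (Theorem 3).

3) Section IV evaluates the bounds numerically.

## II. Bounds on the Price of Measurement Noise

### A. Solution Methodology

The argument has four steps.

1) Reduce the problem to stopping a single target that pays a charge for each look (Section II-B).
2) Give conditions on a stopping rule that involve the sensor but not $A$, $r$, or $\beta$ (Section II-C).
3) Construct rules that meet these conditions (Section II-D).
4) Construct targets on which no rule does much better (Section II-E).

The steps are combined in Section II-F. When discussing one target, we drop $p$ and let $t$ count the looks at it.

### B. Reduction to a Single Target

For a charge $m\ge0$, let

$$W(m)=(1-\beta)\sup_{\tau\ge0}\mathbf E\sum_{t<\tau}\beta^t\big(r(s_t)-m\big).$$

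Here $\tau\le\infty$ is a stopping time of the reports $y_1,y_2,\dots$. Randomization does not increase the supremum. The function $W$ is convex, has slopes in $[-1,0]$, and vanishes for large $m$. Hence $W(m)=\mathbf E(Z-m)_+$ for a bounded random variable $Z\ge0$. The essential supremum of $Z$ is the Gittins index at the prior,

$$\gamma=\sup_{\tau\ge1}\frac{\mathbf E\sum_{t<\tau}\beta^tr(s_t)}{\mathbf E\sum_{t<\tau}\beta^t}.$$

Write $\bar W,\bar Z,\bar\gamma$ for these objects when $B=I$. Write $\bar\gamma(i)$ for the index of the fully observed chain started at $i$.

Whittle's integral formula, applied to the information states, reads as follows.

*Result 1 [2]:* With $Z_1,\dots,Z_P$ independent,

$$J^*=\int_0^\infty\Big[1-\prod_p\Big(1+\frac{dW_p}{dm}\Big)\Big]dm=\mathbf E\max_pZ_p.$$

Likewise, $\bar J^*=\mathbf E\max_p\bar Z_p$.

Part i) of the next lemma is the local approximation principle of [9], [10], in discounted form.

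*Lemma 1:*

i) Let $c>0$ and let $Y_p\ge0$ be independent. If $\mathbf E(Y_p-cm)_+\ge c\bar W_p(m)-\varepsilon$ for all $p$ and $m\ge0$, then $\mathbf E\max_pY_p\ge c\bar J^*-P\varepsilon$.

ii) For $P$ independent copies of one target, $J^*/\bar J^*\to\gamma/\bar\gamma$ as $P\to\infty$.

*Proof:* For i), replace $Y_p$ by an independent copy of $c\bar Z_p$, one $p$ at a time. Condition on the maximum $M$ of the other variables. Since $\max(Y,M)=M+(Y-M)_+$, each replacement raises the expectation by at most $\varepsilon$. For ii), the maximum of independent copies converges to the essential supremum. □

### C. Monitors

Fix a set $G$ of states. A *monitor* is a process $z_t$ with a fixed initial value $z_0\ne\dagger$. Its next value is a randomized function of its present value and the new report. The value $\dagger$ is absorbing and means "stop." Let $\tau$ be its hitting time. Given the present value $z$, write $z^+$ for the next value, and $\mathbf E_j$ for expectation when the new report is drawn from row $j$ of $B$.

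We call it a *$c$-monitor for $G$ with slack $e$* if there are functions $0\le a\le1/c$ and $v\ge0$, both zero at $\dagger$, such that $a(z_0)\ge v(z_0)$ and, for every $z\ne\dagger$, we have $v(z)\ge1$ and

$$\mathbf E_j\,a(z^+)\ge a(z)-e,\qquad j\in G,\tag{2}$$

$$\mathbf E_j\,v(z^+)\le v(z)-1+a(z),\qquad j\in G,\tag{3}$$

$$\mathbf E_j\,v(z^+)\le v(z)-1,\qquad j\notin G.\tag{4}$$

The slack is zero unless stated otherwise. One may think of $ca(z)$ as the probability of never stopping while the target stays in $G$. The quantity $v(z)$ is a budget of looks, which is replenished only by visits to $G$.

*Lemma 2:* Suppose $\bar W(m)>0$, and let $G(m)=\{i:\bar\gamma(i)>m\}$. This set is nonempty, and any $c$-monitor for it with slack $e\ge0$ satisfies

$$(1-\beta)\,\mathbf E\sum_{t<\tau}\beta^t\big(r(s_t)-cm\big)\ge c\bar W(m)-\frac{e\,r_{\max}}{1-\beta}.\tag{5}$$

*Proof:* Let $V(i)$ be the unnormalized value of the fully observed stopping problem with charge $m$, started at $i$. Put $f=r+\beta AV$. Then $0\le f\le r_{\max}/(1-\beta)$, and dynamic programming gives

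$$V=(f-m)_+,\qquad G(m)=\{f>m\},\qquad \bar W(m)=(1-\beta)(x_0'f-m).$$

In particular, $G(m)$ is nonempty. Define

$$\Phi(i,z)=a(z)f(i)-m\,v(z),\qquad \bar e=e\,r_{\max}/(1-\beta).$$

For $z\ne\dagger$ and every $j$,

$$\mathbf E_j\Phi(j,z^+)\ge a(z)V(j)-m\big(v(z)-1\big)-\bar e.$$

For $j\in G(m)$, this follows from $f(j)=V(j)+m$, (2), and (3). For other $j$, it follows from $V(j)=0$, $af\ge0$, and (4).

Now use $r\ge0$, $a\le1/c$, and $v(z)\ge1$ to obtain

$$\frac{r(i)}c-m+\beta\sum_jA_{ij}\mathbf E_j\Phi(j,z^+)\ge a(z)f(i)-m\,v(z)-\bar e=\Phi(i,z)-\bar e.$$

Iterate this inequality. Since $\Phi$ is bounded above and vanishes at $\dagger$,

$$\mathbf E\sum_{t<\tau}\beta^t\Big(\frac{r(s_t)}c-m\Big)+\frac{\bar e}{1-\beta}\ge a(z_0)\,x_0'f-m\,v(z_0)\ge x_0'f-m.$$

The last step uses $a(z_0)\ge v(z_0)\ge1$, which also shows that $c\le1$. Multiplying by $c(1-\beta)$ gives (5). □

*Corollary 1:* If every target has a $c$-monitor for every nonempty set of states, then $J^*\ge c\bar J^*$.

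*Proof:* Lemma 2 gives $W_p(cm)\ge c\bar W_p(m)$ when $\bar W_p(m)>0$, and the inequality is trivial otherwise. Apply Lemma 1 i) with $Y_p=Z_p$. □

### D. Construction of Monitors

*1) Small Error Probability:* Call a report *positive* if it lies in $G$, and *negative* otherwise. Obeying every negative report during the first $n$ looks risks a false alarm with probability about $n\delta$. Confirming a negative report after $n$ looks wastes a fraction $1/n$ of the time. These losses balance at $n\approx\delta^{-1/2}$. To get the best constant, we phase in the confirmation along a cosine.

Define

$$w_0=0,\qquad q_n=\min(w_n,1),\qquad w_{n+1}=w_n+\rho\sum_{j=0}^n(1-q_j).\tag{6}$$

The sequence $w_n$ is increasing and convex. Let $K$ be the first $n$ with $w_n\ge1$.

The *cosine counter* starts at $0$. A positive report takes it from $n$ to $n+1$. A negative report takes it to $(n-K)_+$ with probability $q_n$, and to $\dagger$ otherwise.

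*Lemma 3:* Let $\delta\le1/9$ and $h=\sqrt{\delta/(1-5\delta/4)}$. For any $\delta$-accurate sensor and any $G$, the cosine counter is a $c_\delta$-monitor, where

$$c_\delta=\frac{\theta(1-\rho K)}{1-\rho K+h}\ge1-\sqrt\delta-3\delta.\tag{7}$$

*Proof:* Let $\omega=2\arcsin(\sqrt\rho/2)$. Then $\omega\ge\sqrt\rho$ and $h=2\tan(\omega/2)\ge\sqrt\rho$. Solving the linear recursion (6) up to time $K$ gives

$$1-w_n=\frac{\cos((n+\frac12)\omega)}{\cos(\omega/2)},\qquad 0\le n\le K.$$

Therefore

$$K\le\frac{\pi}{2\sqrt\rho}+\frac12,\qquad \rho\sum_{j\ge0}(1-q_j)=w_K-w_{K-1}=h\sin K\omega\le h.\tag{8}$$

Since $\rho\le1/8$, we have $\rho K<2/3$ and $h<1$.

Define $d_0=0$ and

$$d_{n+1}=d_n+\rho\big(1-q_n+d_n-d_{(n-K)_+}\big).\tag{9}$$

By induction, $d_n$ is nondecreasing. Summing (9) gives

$$\rho\sum_{j<n}(1-q_j)\le d_n\le h+\rho Kd_n.\tag{10}$$

Set

$$a(n)=(1+d_n)/\theta,\qquad v(n)=(1+w_n)/\theta.$$

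Then $a(0)=v(0)$ and $v\ge1$. The upper bound in (10) gives $a\le1/c_\delta$.

Let $a_\pm$ and $v_\pm$ be the expected values after a positive or negative report from $n$. Either $q_n=1$ or $(n-K)_+=0$, so $\theta a_-=q_n+d_{(n-K)_+}$. Thus (9) says that $(1-\delta)a_++\delta a_-=a(n)$. Also $a_+\ge a_-$. A state in $G$ produces a positive report with probability at least $1-\delta$, so (2) holds.

Next, $\theta v_-\le w_n$. This is an equality for $n<K$. For $n\ge K$, it follows from convexity, since $w_n-w_{n-K}\ge w_K\ge1$. Together with (8), this gives

$$v_-\le v(n)-1/\theta,\qquad v_+\le v(n)+1/\theta.$$

A state outside $G$ produces a positive report with probability at most $\delta$, so (4) holds.

By (6) and (10), $w_{n+1}-w_n\le d_n+\rho\le d_n+2\delta$. Hence $v_-\le v_+\le v(n)-1+a(n)$, which gives (3).

It remains to prove the inequality in (7). Put $D=\rho K-h$. By (8) and $\rho\le1/8$,

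$$D\le\Big(\frac\pi2-1\Big)\sqrt\rho+\frac\rho2\le\frac34\sqrt\rho\le\sqrt\delta.$$

Also, $\theta^2\le(1-\delta)^2(1-5\delta/4)$, so $\theta h\le\sqrt\delta(1-\delta)$. Consequently,

$$c_\delta=\theta-\frac{\theta h}{1-D}\ge1-2\delta-\sqrt\delta\,(1+\sqrt\delta).\qquad\square$$

*2) Large Error Probability:* Here the random walk test for static search [7], [8] turns out to work for all dynamics.

*Lemma 4:* Let $1/4\le\delta<1/2$. Any $\delta$-accurate sensor has a $c$-monitor for any $G$, with $c=\theta^2/(1-\delta)$.

*Proof:* Diagonal dominance gives $\|Bu\|_\infty\ge\theta\|u\|_\infty$ for all $u$. Hence there is a $u$ with $\|u\|_\infty\le1$ such that $Bu$ equals $\theta$ on $G$ and $-\theta$ elsewhere.

Start a walk at $1$, and identify $0$ with $\dagger$. On report $y$, step up with probability $(1+u(y))/2$, and down otherwise. The probability of an upward step is then exactly $1-\delta$ on $G$ and $\delta$ elsewhere. Noting that $c=\theta(1-\rho)$, set

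$$a(n)=(1-\rho^n)/c,\qquad v(n)=n/\theta.$$

Then $a(1)=v(1)$, and (2) and (4) hold with equality. For $j\in G$, we have $\mathbf E_jv(n^+)=v(n)+1$. Since $a(n)\ge1/\theta\ge2$, (3) holds. □

*3) Arbitrary Sensors:* The first step below is the Le Cam–Birgé test between two convex sets of distributions; see [11].

*Lemma 5:* If $0<H<H(B)$, then $B$ has an $(H/2)$-monitor for every nonempty $G$.

*Proof:* Put $\lambda=1-H$. We first find a function $g$ of the report such that

$$0<g\le1+\lambda,\qquad \mathbf E_j[1/g]\le1\ \ (j\in G),\qquad \mathbf E_jg\le\lambda\ \ (j\notin G).\tag{11}$$

If $G$ contains all states, take $g=1$. Otherwise, let $\pi_1$ and $\pi_0$ range over mixtures of the rows in $G$ and outside $G$, respectively. For each such pair,

$$\inf_{\ell>0}\frac12\sum_y\Big(\frac{\pi_1(y)}{\ell(y)}+\pi_0(y)\ell(y)\Big)=\sum_y\sqrt{\pi_0(y)\pi_1(y)}\le1-H(B)<\lambda.$$

The expression being minimized is continuous, convex in $\ell$, and linear in $(\pi_0,\pi_1)$, which ranges over a compact convex set. By the minimax theorem [12], a single $\ell$ satisfies

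$$\max_{j\in G}\mathbf E_j[1/\ell]+\max_{j\notin G}\mathbf E_j\ell\le2\lambda.$$

Rescale $\ell$ so that both maxima equal their geometric mean, which is at most $\lambda$. Then $g=(1+\lambda)\ell/(1+\ell)$ satisfies (11). The last inequality in (11) follows from Jensen's inequality.

The monitor starts at $1$ and takes values in $[1,\infty)\cup\{\dagger\}$. On report $y$, form $x=zg(y)$. If $x\ge1$, move to $x$. Otherwise move to $1$ with probability $x$, and to $\dagger$ with probability $1-x$. Set

$$a(z)=(2-1/z)/H,\qquad v(z)=(1+\ln z)/H.$$

Then $a\le2/H$, $v\ge1$, and $a(1)=v(1)$.

Given $x$, the mean of $Ha(z^+)$ is $2-1/x$ if $x\ge1$. It is $x\ge2-1/x$ if $x<1$. Thus (11) gives (2).

The mean of $Hv(z^+)$ is $\psi(x)$, where $\psi(x)=x$ on $[0,1]$ and $\psi(x)=1+\ln x$ beyond. By concavity, $\psi(zg)\le\psi(z)+g-1$ for $z\ge1$. For $j\notin G$, this gives (4). For $j\in G$, it bounds the mean increase of $v$ by $\lambda/H=1/H-1\le a(z)-1$, which is (3). □

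### E. Worst-Case Targets

*1) Targets With a Fixed Identity:* The first example is a version of the friend-or-foe model of [1].

*Lemma 6:* We have $c^*_\delta\le\theta^2/(1-\delta)$ and $c^*(B)\le\frac{27}2H(B)$.

*Proof:* Take $\xi_0,\xi_1$ attaining (1). States in the support of $\xi_1$ have reward one and transition law $\xi_1$. All others have reward zero and transition law $\xi_0$. The prior is $\epsilon\xi_1+(1-\epsilon)\xi_0$. Given the class $i\in\{0,1\}$, the reports are i.i.d. with law $\pi_i=B'\xi_i$. In this proof, $\mathbf P_i$ and $\mathbf E_i$ refer to class $i$.

A perfect sensor learns the class in one look, so $\bar\gamma\ge\epsilon/(\epsilon+1-\beta)$. On the other hand,

$$\gamma\le\frac{\epsilon\,\Theta_\beta}{(1-\epsilon)(1-\beta)},\qquad \Theta_\beta=\sup_{\tau\ge1}\frac{\mathbf E_1(1-\beta^\tau)}{\mathbf E_0\sum_{t<\tau}\beta^t}.$$

Applying Lemma 1 ii) and letting $\epsilon\to0$ gives $c^*(B)\le\Theta_\beta$.

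Take $\beta_k\to1$ and stopping times $\tau_k$ within $1/k$ of $\Theta_{\beta_k}$. The alphabet is finite, so a diagonal argument gives a subsequence and a stopping time $\tau$ such that, for each $n$, eventually $\tau_k\wedge n=\tau\wedge n$. Thus $c^*(B)\le\mathbf P_1(\tau\ge n)/\mathbf E_0(\tau\wedge n)$ for every $n$. Therefore

$$c^*(B)\le\mathbf P_1(\tau=\infty)/\mathbf E_0\tau.\tag{12}$$

We may assume $\mathbf E_0\tau<\infty$.

For the first claim, let $B$ be the binary symmetric sensor with error probability $\delta$. The likelihood ratio is $\rho^{-n_t}$, where $n_t$ is the number of reports of class 1 minus the number of class 0. By convexity, $\rho^{-n}\ge1+(1-\rho)n$ for every integer $n$. Wald's identity gives

$$\mathbf P_1(\tau<\infty)=\mathbf E_0\rho^{-n_\tau}\ge1-(1-\rho)\theta\,\mathbf E_0\tau.$$

The claim follows from (12).

For the second claim, write $H=H(B)$. If $H=0$, then $\mathbf P_1=\mathbf P_0$, and the right side of (12) is zero. Otherwise, let

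$$\Lambda_t=\prod_{k\le t}\sqrt{\pi_1(y_k)/\pi_0(y_k)},\qquad \sigma=\inf\{t:\Lambda_t\ge3\}.$$

Since $\pi_1\ne\pi_0$, the time $\sigma$ is finite $\mathbf P_1$-almost surely. Put $T=\tau\wedge\sigma\wedge n$. Under $\mathbf P_0$, each factor of $\Lambda_t$ has mean $1-H$. Summing over report strings $o$ stopped at $T$,

$$\frac12\sum_o\Big(\sqrt{\mathbf P_1(o)}-\sqrt{\mathbf P_0(o)}\Big)^2=1-\mathbf E_0\Lambda_T=H\,\mathbf E_0\sum_{t<T}\Lambda_t\le3H\,\mathbf E_0\tau.$$

The strings with $T=\sigma$ contribute at least $\frac29\mathbf P_1(\sigma\le\tau\wedge n)$ to the left side. Let $n\to\infty$ and use (12). □

*2) Targets With a Cosine Lifetime:* For small $\delta$, the first bound of Lemma 6 shows a loss of only about $3\delta$. The square root comes from targets that can lose their value at an unknown time.

*Lemma 7:* Let $\delta\le1/5$ and $\phi=\arcsin\sqrt\rho$. Let $L$ be the least integer with $(L+1)\phi\ge\pi/2$. Then

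$$c^*_\delta\le1-\sqrt\rho\,(1-\rho)^{L/2}\le1-\sqrt\delta+\delta.\tag{13}$$

*Proof:* Put $\kappa=\rho/(1-\rho)=\tan^2\phi$. Define real numbers $S_t,Q_t$ by

$$S_t+\mathrm i\sqrt\kappa\,Q_t=(1+\mathrm i\sqrt\kappa)^{t+1}.$$

Then

$$S_0=Q_0=1,\qquad S_t=S_{t-1}-\kappa Q_{t-1},\qquad Q_t=Q_{t-1}+S_{t-1},$$

and $S_0>\dots>S_{L-1}>0\ge S_L$.

The target has states $(t,\pm)$ for $0\le t\le L$ and starts at $(0,+)$. Each look advances $t$, and a minus sign is permanent. Choose the transitions so that the sign at time $t$ is plus with probability $S_t$ for $t<L$, and with probability $\epsilon S_{L-1}$ for $t=L$. Both states $(L,\pm)$ lead to $(L,-)$. The only reward is $Q_L/(\epsilon S_{L-1})$, paid at $(L,+)$. The sensor reports $t$ correctly and flips the sign with probability $\delta$.

Only the finitely many stopping rules with $1\le\tau\le L+1$ matter for the indices. We may therefore pass to the limit $(\epsilon,\beta)\to(0,1)$ rule by rule.

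With a perfect sensor, stopping at the first minus sign earns $Q_L$ in expected time $\sum_{t<L}S_t=Q_L-1$. Thus $\lim\bar\gamma\ge Q_L/(Q_L-1)$.

Now fix a rule $\tau$ for the noisy sensor. Let $\alpha_t$ be the probability of $\tau>t$ given that the sign at time $t$ is plus. Let $\chi_t$ be this probability given that the first minus sign occurs at time $t$. Conditioning on the report at time $t$ gives numbers $\zeta_\pm\in[0,\alpha_{t-1}]$ with

$$\alpha_t=(1-\delta)\zeta_++\delta\zeta_-,\qquad \chi_t=\delta\zeta_++(1-\delta)\zeta_-.$$

Hence $\alpha_t\le\alpha_{t-1}$ and $\alpha_t-\rho\chi_t=(1-\rho)\zeta_+\le(1-\rho)\alpha_{t-1}$. That is,

$$\chi_t\ge\alpha_t-(\alpha_{t-1}-\alpha_t)/\kappa.$$

In the limit, the first minus sign occurs at $t\le L$ with probability $\nu_t=S_{t-1}-(S_t)_+\le\kappa Q_{t-1}$. Therefore

$$\begin{aligned}\mathbf E\tau&\ge\sum_{t<L}S_t\alpha_t+\sum_{t=1}^L\nu_t\chi_t\\&\ge\alpha_0+\sum_{t=1}^L\big[S_{t-1}\alpha_t-Q_{t-1}(\alpha_{t-1}-\alpha_t)\big]\\&=\alpha_0+\sum_{t=1}^L\big[Q_t\alpha_t-Q_{t-1}\alpha_{t-1}\big]=Q_L\alpha_L.\end{aligned}$$

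The last quantity is the expected reward of the rule. Thus $\lim\gamma\le1$, and Lemma 1 ii) gives $c^*_\delta\le1-1/Q_L$.

Finally, $Q_L\le(1+\kappa)^{(L+1)/2}/\sqrt\kappa$ and $L<\pi/(2\phi)\le2/\sqrt\rho$. Bernoulli's inequality and $\delta\le\rho\le1/4$ give

$$1/Q_L\ge\sqrt\rho\,(1-\rho)^{L/2}\ge\sqrt\rho\,(1-\sqrt\rho)\ge\sqrt\delta-\delta.\qquad\square$$

### F. Characterization of the Price of Noise

We can now state the main results.

***Theorem 1:*** For the model of Section I-A and every $0<\delta<1/2$,

$$1-\sqrt\delta-3\delta\le c^*_\delta\le1-\sqrt\delta+\delta.$$

For $1/4\le\delta<1/2$,

$$c^*_\delta=\frac{(1-2\delta)^2}{1-\delta}.$$

***Theorem 2:*** For every finite observation matrix $B$ with at least two rows,

$$H(B)/2\le c^*(B)\le14H(B).$$

If the targets have different such sensors, then $J^*\ge\frac12\min_pH(B^{(p)})\,\bar J^*$.

*Remark:* When $\delta\ge1/4$, no dynamics are worse than the static friend-or-foe model. When $\delta$ is small, the cosine counter and the cosine lifetime are minimax to first order. Theorem 2 shows that a sensor guarantees a positive fraction of the noiseless value if and only if its rows are linearly independent. Having distinct rows is not enough.

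*Proof of Theorem 1:* The exact formula follows from Corollary 1 and Lemmas 4 and 6. In particular, $c^*_{1/4}=1/3$.

The lower bound follows from Corollary 1 and Lemma 3 when $\delta\le1/9$. For $1/9\le\delta\le1/4$, we have $c^*_\delta\ge1/3\ge1-\sqrt\delta-3\delta$. For larger $\delta$, the lower bound is negative.

The upper bound is Lemma 7 when $\delta\le1/5$. For larger $\delta$, Lemma 6 gives $c^*_\delta\le9/20<3/4\le1-\sqrt\delta+\delta$. □

*Proof of Theorem 2:* The upper bound is in Lemma 6. The lower bound is trivial if $\min_pH(B^{(p)})=0$. Otherwise, apply Corollary 1 and Lemma 5, and let $H$ increase to this minimum. □

## III. Beam Scheduling Without HMM Filters

Section II bounds the reward of the optimal policy. We now obtain the square-root guarantee without solving a POMDP.

### A. The CM and MAP Rules

Let $x$ be the filtered distribution of a target. The CM rule of [1] scores the target by $\sum_i\bar\gamma(i)x(i)$. The MAP rule scores it by $\bar\gamma(\arg\max_ix(i))$. In our sign convention, the largest score is chosen.

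*Proposition 1:* For every $0<\delta<1/2$, there are problems with $\delta$-accurate three-state targets on which both rules earn an arbitrarily small fraction of $J^*$.

*Proof:* Take $0<\epsilon<\delta/3$ and $\beta=1-\epsilon$. Each target starts in a known state with reward zero. It then moves to an absorbing state, which has reward one with probability $\epsilon$ and reward zero otherwise. The sensor interchanges the two absorbing states with probability $\delta$.

The absorbing states have indices $1$ and $0$. The initial state has index $\beta/(1+\beta)>1/3$. After one look, the posterior probability of the rewarding state is at most $\epsilon/\delta<1/3$. Both rules therefore look at every target once before returning to any, and earn at most $\beta^P$. Staying with one target earns $\epsilon\beta$. Let $P\to\infty$. □

### B. Counter-Based Scheduling Algorithm

Fix $\delta\le1/9$ and a tolerance $0<\eta<1$. We cap the cosine counter at

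$$\bar n=K\Big\lceil\log_{3/2}\frac{3P}{(1-\beta)\eta}\Big\rceil,$$

so that a positive report at $\bar n$ leaves it unchanged. The concave envelope in Step 3 below is the usual device for sequencing chains of jobs [13].

**Algorithm 1: Counter-Based Beam Scheduling**

*Off-line, for each target:*

1. Compute the Markov chain indices $\bar\gamma(i)$. List the distinct sets $G(m)$, $m\ge0$, together with the whole state space, as $G_1\subset\dots\subset G_l$.
2. Attach a capped counter to each $G_j$, with stopping time $\tau_j$. Put $\tau_0=0$. Compute
$$T_j=\mathbf E(1-\beta^{\tau_j}),\qquad R_j=(1-\beta)\,\mathbf E\sum_{t<\tau_j}\beta^tr(s_t).$$
3. Form the upper concave envelope of the points $(T_j,R_j)$. Each edge, from vertex $j$ to vertex $j'$, is a *job*. Its priority is its slope.

*In real time:*

4. Take the jobs of all targets in a fixed order of decreasing priority. To execute a job ending at $j'$, look at its target until counter $j'$ has stopped. If that counter has already stopped, skip the job.
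5. After each look, update all counters of that target using one common uniform random number $U$. A counter at $n$ survives a negative report if $U<q_n$.

***Theorem 3:*** Suppose that all sensors are $\delta$-accurate with $0<\delta\le1/9$, and that each target has at most $N$ states. Algorithm 1 earns at least

$$\big(1-\sqrt\delta-3\delta\big)\bar J^*-\eta\,r_{\max}.$$

It requires a number of off-line arithmetic operations that is polynomial in $P$, $N$, $\delta^{-1/2}$, $\log\frac1{1-\beta}$, and $\log\frac1\eta$. It makes at most $N+1$ counter updates per look.

*Remark:* The comparison is with the noiseless optimum, which is at least $J^*$. By Theorem 1, no scheduler can improve the coefficient of $\sqrt\delta$ in that comparison.

*Proof:* Order the counter values as $\dagger<0<1<\cdots$. For fixed $U$, the update is monotone in the counter value, and a positive report gives a value at least as large as a negative one. Hence $\tau_0\le\tau_1\le\dots\le\tau_l=\infty$. The envelope therefore runs from $T=0$ to $T=1$ with nonnegative slopes.

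Independently for each target $p$, draw one edge with probability equal to its horizontal length. Let $Y_p$ be its slope. Then

$$\mathbf E(Y_p-m)_+=\max_j\big(R^{(p)}_j-mT^{(p)}_j\big).\tag{14}$$

Consider a job $j\to j'$ of target $p$. For $q\ne p$, let $j_q$ be the endpoint of the last earlier job of target $q$, or $0$ if there is none. These endpoints are deterministic. Look $t$ of target $p$, for $\tau_j\le t<\tau_{j'}$, occurs at time $t+\sum_{q\ne p}\tau^{(q)}_{j_q}$. By independence, the job earns

$$\big(R^{(p)}_{j'}-R^{(p)}_j\big)\prod_{q\ne p}\big(1-T^{(q)}_{j_q}\big).$$

This is its slope times the probability that it is the earliest of the drawn edges. Summing over jobs, the algorithm earns exactly $\mathbf E\max_pY_p$.

Capping preserves (3) and (4). It introduces a slack $e=(d_{\bar n+1}-d_{\bar n})/\theta$ in (2). By (9), for $n\ge K$ the increment $d_{n+1}-d_n$ is $\rho$ times the sum of the preceding $K$ increments. Since $\rho K<2/3$ and $d_n/\theta\le1/c_\delta\le3$, induction gives

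$$e\le3(2/3)^{\bar n/K}\le(1-\beta)\eta/P.$$

Lemma 2 and (14) now yield

$$\mathbf E(Y_p-c_\delta m)_+\ge c_\delta\bar W_p(m)-\eta\,r_{\max}/P$$

for all $m\ge0$, the case $\bar W_p(m)=0$ being trivial. Lemma 1 i) and (7) give the reward bound.

Finally, the Markov chain indices are computable in polynomial time; see [1]. Each pair $(T_j,R_j)$ is found by solving linear systems for the chain $(s_t,z_t)$, with at most $N(\bar n+1)$ unknowns. By (8), $K=O(\delta^{-1/2})$. □

## IV. Numerical Examples

Table I evaluates the lower bound $c_\delta$ of (7) and the first upper bound in (13), rounded outward. The last two rows are exact by Theorem 1.

TABLE I
WORST-CASE FRACTION OF THE NOISELESS OPTIMUM

| $\delta$ | $K$ | Lower bound | Upper bound |
|---|---|---|---|
| 0.001 | 50 | 0.965 | 0.970 |
| 0.01 | 16 | 0.874 | 0.907 |
| 0.05 | 7 | 0.659 | 0.805 |
| 1/4 | – | 1/3 | 1/3 |
| 1/3 | – | 1/6 | 1/6 |

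The sensor of target 1 in both examples of [1] has $\delta=0.05$. At this error rate, a counter at $n=0,1,\dots,7$ survives a negative report with approximate probabilities

$$0,\quad0.05,\quad0.16,\quad0.30,\quad0.49,\quad0.70,\quad0.92,\quad1.$$

The same eight numbers serve for every transition matrix, reward vector, and discount factor.

## V. Conclusion

In a discounted HMM bandit with nonnegative rewards, the fraction of value lost to noise is bounded in terms of the sensor alone. For a small error probability $\delta$, the worst-case loss is $\sqrt\delta+O(\delta)$. A bank of counters built on the fully observed Gittins indices achieves this guarantee, up to any additive tolerance. For general sensors, the retained fraction has the order of the squared Hellinger separation (1).

We have not determined the exact value of $c^*_\delta$ for $\delta<1/4$, or the best constants in Theorem 2. It would also be useful to know which restless models admit a similar bound.
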